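# A short proof of the Walker–Muliere characterization of neutral to the right priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Walker and Muliere (1999) characterized neutral to the right priors by the form of their predictive laws, for observations in the positive integers and in $(0,\infty)$. We give a short proof of both characterizations, in both directions. It uses one interchange of two consecutive observations and the predictive law to the left of the sample minimum, and it needs no Lévy theory.

*Key words and phrases.* Exchangeability, hazard measure, neutral to the right prior, predictive law, sufficientness.

## 1. Introduction

A sequence $X_1,X_2,\dots$ of positive random variables is exchangeable precisely when it is a random sample from a random distribution function $F$ [de Finetti (1937)]. With $S=1-F$, we then have

$$P(X_1>t_1,\dots,X_N>t_N)=E[S(t_1)\cdots S(t_N)],$$

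and the prior, which is the law of $F$, is determined by the law of the sequence. A prior can therefore be specified by saying how each observation is predicted from the earlier ones. Johnson's sufficientness postulate leads to the Dirichlet prior in this way [Zabell (1982)].

For survival times it is natural to predict through a hazard, and to let the hazard at $s$ depend on the sample $X_1,\dots,X_N$ only through

$$n_s=\#\{i\le N:X_i=s\},\qquad m_s=\#\{i\le N:X_i>s\}.$$

**Example 1.** The beta-Stacy prior of Walker and Muliere (1997) has predictive hazard $\lambda_{ds}(n_s,m_s)$, where $\lambda_{ds}(n,m)=(d\alpha(s)+n)/(\beta(s)+n+m)$. This is a measure between the observed values and a point mass at each of them.

Walker and Muliere (1999) found the general result behind this example. A sequence is exchangeable with a neutral to the right prior if and only if its predictive laws are product integrals

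$$P(X_{N+1}>t\mid X_1,\dots,X_N)=\prod_{(0,t]}\,[1-\lambda_{ds}(n_s,m_s)] \tag{1}$$

in which, with $\bar\lambda=1-\lambda$,

$$\lambda_{ds}(n,m)\,\bar\lambda_s(n+1,m)=\bar\lambda_s(n,m)\,\lambda_{ds}(n,m+1),\qquad n,m\ge0. \tag{2}$$

Section 3 spells out the meaning of the differentials. Neutrality is understood in Doksum's sense.

**Definition 1** [Doksum (1974)]. The prior is *neutral to the right* if, whenever $0<t_1<\dots<t_r$, the vector $(S(t_1),\dots,S(t_r))$ has the law of $(V_1,V_1V_2,\dots,V_1\cdots V_r)$ for some independent $[0,1]$-valued variables $V_1,\dots,V_r$.

Walker and Muliere give two separate arguments. On the integers they extract hazards from the predictive law, split the data into binary exchangeable sequences, and rebuild the prior from limiting frequencies. On $(0,\infty)$ they follow the factor that each time point contributes to the joint law through all orderings of the sample, treat ties separately, and identify the prior by an appeal to uniqueness. They do not argue necessity in detail. It is usually obtained from posterior calculations for Lévy processes [Ferguson and Phadia (1979), Hjort (1990), James (2006)].

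The purpose of this note is to replace these arguments by a single one. Let $T_N=\min(X_1,\dots,X_N)$, with $T_0=\infty$. We look only at prediction to the left of $T_N$, and ask for nonrandom numbers $G_N(t)$ such that

$$P(X_{N+1}>t\mid X_1,\dots,X_N)=G_N(t)\quad\text{a.s. on }\{T_N>t\}, \tag{3}$$

for all $N\ge0$ and $t>0$. Rule (1) visibly has this property, and for an exchangeable sequence (3) is equivalent to neutrality. Condition (2) is then needed only to interchange two consecutive observations. In the other direction, (3) supplies the hazards $\lambda$, and sufficiency shows that they are the right ones.

Several ingredients have precedents. The reduction of exchangeability to two consecutive observations is due to Fortini, Ladelli and Regazzini (2000). The interchange itself is a conditional version of the two-observation illustration in Walker and Muliere's proof. The equivalence of (3) and neutrality is a predictive form of the connection between formula (6) below and additive processes, studied by Mai, Schenk and Scherer (2016) and Sloot (2020). Dey, Erickson and Ramamoorthi (2003) give related characterizations through the posterior. Recursions like (12) below occur in the time-homogeneous setting in Gnedin and Pitman (2005) and Dempsey and McCullagh (2014). None of these results is assumed here. Besides standard measure theory, we use only de Finetti's theorem and the integral equation for a scalar product integral.

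Section 2 contains two lemmas and the theorem for integer observations. Section 3 treats observations in $(0,\infty)$.

## 2. The discrete case

For observations in $\{1,2,\dots\}$, Walker and Muliere's conditions are

$$P(X_{N+1}=k\mid X_1,\dots,X_N)=f_k(n_1,\dots,n_k,m_k) \tag{4}$$

and, for $j<k$ and $m_j=n_{j+1}+\dots+n_k+m_k$,

$$\begin{aligned}&f_j(n_1,\dots,n_j,m_j)\,f_k(n_1,\dots,n_j+1,\dots,n_k,m_k)\\&\qquad=f_k(n_1,\dots,n_k,m_k)\,f_j(n_1,\dots,n_j,m_j+1).\end{aligned} \tag{5}$$

The following two lemmas hold for any sequence with values in $(0,\infty)$, so they also serve in Section 3.

**Lemma 1.** *Suppose that each predictive law is a symmetric function of the past observations. Suppose also that, for every $N\ge0$, the conditional law of $(X_{N+1},X_{N+2})$ given $X_1,\dots,X_N$ is symmetric. Then the sequence is exchangeable.*

*Proof.* Interchanging $X_{N+1}$ and $X_{N+2}$ preserves the law of the first $N+2$ terms and alters no later predictive law. It therefore preserves the law of the sequence. Such interchanges generate all finite permutations. $\square$

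Condition (3) gives, by successive conditioning,

$$P(X_1>t_1,\dots,X_N>t_N)=G_0(t_1)G_1(t_2)\cdots G_{N-1}(t_N),\qquad t_1\ge\dots\ge t_N. \tag{6}$$

In particular, *the law of an exchangeable sequence satisfying (3) is determined by the functions $G_N$.* For an exchangeable sequence we write

$$\phi_N(t)=P(T_N>t)=E[S(t)^N].$$

**Lemma 2.** *An exchangeable sequence has a neutral to the right prior if and only if it satisfies (3). One may then take $G_N=\phi_{N+1}/\phi_N$, with $0/0=0$.*

*Proof.* Assume (3). Fix $0<t_1<\dots<t_r$ and $2\le j\le r$, and put $a=t_{j-1}$, $b=t_j$ and $H=(S(t_1),\dots,S(t_{j-1}))$. It suffices to show that, given $H$, the variable $S(b)$ is distributed as $S(a)V_j$, where $V_j$ has a fixed law on $[0,1]$. This is trivial if $S(a)=0$ a.s., so assume otherwise.

A monomial in the coordinates of $H$ has the form $Q=S(u_1)\cdots S(u_l)$ with $a\ge u_1\ge\dots\ge u_l$. By (6),

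$$E[S(t)^kQ]=\phi_k(t)\,G_k(u_1)\cdots G_{k+l-1}(u_l)\qquad\text{for every }t\ge a.$$

Taking $t=b$ and $t=a$ gives $E[S(b)^kQ]=c_kE[S(a)^kQ]$, where $c_k=\phi_k(b)/\phi_k(a)$. Polynomials are dense in the continuous functions on a cube, so

$$E[S(b)^k\mid H]=c_kS(a)^k,\qquad k\ge0.$$

On $\{S(a)>0\}$ the ratio $S(b)/S(a)\in[0,1]$ thus has nonrandom conditional moments, and hence a fixed conditional law. Give $V_j$ this law. On $\{S(a)=0\}$ we have $S(b)=0$, and the claim holds there too.

Conversely, assume neutrality and let $t_1,\dots,t_N\ge t$. Then $(S(t),S(t_1),\dots,S(t_N))$ has the law of $(V,VW_1,\dots,VW_N)$, with $V$ independent of $(W_1,\dots,W_N)$. For the event $C=\{X_1>t_1,\dots,X_N>t_N\}$ this gives

$$P(C,\,X_{N+1}>t)=\phi_{N+1}(t)\,E[W_1\cdots W_N],\qquad P(C)=\phi_N(t)\,E[W_1\cdots W_N].$$

These events form a $\pi$-system that contains $\{T_N>t\}$ and generates the trace of $\sigma(X_1,\dots,X_N)$ on it. Hence (3) holds with $G_N=\phi_{N+1}/\phi_N$. $\square$

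**Theorem 1** [Walker and Muliere (1999), Theorem 2]. *A sequence with values in $\{1,2,\dots\}$ is exchangeable with a neutral to the right prior if and only if (4) holds for all $N\ge0$ with functions $f_k$ satisfying (5).*

*Proof.* Under (4), the two sides of (5) are the conditional probabilities that the next two observations are $(j,k)$ and $(k,j)$. Lemma 1 therefore gives exchangeability. Also, (3) holds with $G_N(t)=1-\sum_{k\le t}f_k(0,\dots,0,N)$, so Lemma 2 gives neutrality.

Necessity is a special case of Theorem 2 below, whose proof does not use the present theorem. For integer observations the hazards constructed there are concentrated on the integers, so (1) becomes (4) with

$$f_k(n_1,\dots,n_k,m_k)=\lambda_k(n_k,m_k)\prod_{i<k}\bar\lambda_i(n_i,m_i).$$

The two sides of (5) then have the same factors at every site except $j$. At $j$ they carry the two sides of (2). $\square$

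**Remark 1.** The two conditions have separate roles. Condition (5) provides exchangeability, after which neutrality uses (4) only when all past observations exceed $k$.

## 3. The continuous case

We first make (1) and (2) precise. A *hazard measure* is a $\sigma$-finite Borel measure on $(0,\infty)$ whose atoms have mass at most 1.

For $n=0$, the symbol $\lambda_{ds}(0,m)$ denotes a hazard measure $\Lambda_m(ds)$, and $\lambda_s(0,m)=\Lambda_m\{s\}$. For $n\ge1$ it denotes a mass $\lambda_s(n,m)\in[0,1]$, Borel in $s$. As in Example 1, the measure $\lambda_{ds}(n_s,m_s)$ puts mass $\lambda_s(n_s,m_s)$ at each observed value and agrees with $\Lambda_{m_s}$ elsewhere. Condition (2) is an identity of measures when $n=0$, and an identity of numbers for every $s$ when $n\ge1$. Condition (1) refers to a regular version of the conditional law.

The product integral of a hazard measure $A$, with nonatomic part $A^c$, over an interval $I$ is

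$$\Pi_A I=e^{-A^c(I)}\prod_{s\in I}(1-A\{s\}).$$

It is multiplicative over adjacent intervals. On any interval $(0,t]$ of finite $A$-measure, $G(u)=\Pi_A(0,u]$ is the unique bounded solution of

$$G(u)=1-\int_{(0,u]}G(s-)\,A(ds) \tag{7}$$

[Gill and Johansen (1990)]. Say that $Y$ *has hazard* $A$ if $P(Y>t)=\Pi_A(0,t]$ for all $t$. By (7), we then have

$$P(Y\in ds)=\Pi_A(0,s)\,A(ds). \tag{8}$$

This remains true when $A$ is not locally finite, since both measures vanish on $\{s:A(0,s]=\infty\}$.

**Theorem 2** [Walker and Muliere (1999), Theorem 3]. *A sequence with values in $(0,\infty)$ is exchangeable with a neutral to the right prior if and only if (1) holds for all $N\ge0$ and $t>0$, for some family $\lambda$ as above satisfying (2).*

*Proof of sufficiency.* Condition on $X_1,\dots,X_N$, write $Y=X_{N+1}$ and $Z=X_{N+2}$, and put

$$A(ds)=\lambda_{ds}(n_s,m_s),\qquad B(ds)=\lambda_{ds}(n_s,m_s+1),\qquad c(s)=\bar\lambda_s(n_s+1,m_s).$$

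Then $Y$ has hazard $A$. Given $Y=y$, the hazard of $Z$ is $B$ before $y$, has mass $1-c(y)$ at $y$, and is $A$ after $y$. By (8), for $s\le t$,

$$\begin{aligned}P(Y\in ds,\,Z>t)&=\Pi_A(0,s)\,\Pi_B(0,s)\,\Pi_A(s,t]\;\,c(s)\,A(ds),\\P(Z\in ds,\,Y>t)&=\Pi_A(0,s)\,\Pi_B(0,s)\,\Pi_A(s,t]\;\,(1-A\{s\})\,B(ds).\end{aligned}$$

The second line uses $P(Y>t)=\Pi_A(0,s)(1-A\{s\})\Pi_A(s,t]$. Condition (2) says exactly that $c(s)A(ds)=(1-A\{s\})B(ds)$, so the two measures are equal. Integrating over $(u,t]$ and adding $P(Y>t,Z>t)$ gives

$$P(Y>u,\,Z>t)=P(Z>u,\,Y>t),\qquad 0\le u\le t.$$

Thus the conditional law of $(Y,Z)$ is symmetric, and Lemma 1 gives exchangeability.

On $\{T_N>t\}$ we have $(n_s,m_s)=(0,N)$ for all $s\le t$. Hence (3) holds with

$$G_N(t)=\Pi_{\Lambda_N}(0,t], \tag{9}$$

and Lemma 2 gives neutrality.

*Proof of necessity.* By Lemma 2, condition (3) holds with $G_m=\phi_{m+1}/\phi_m$. It suffices to find a family $\lambda$ that satisfies (2) and (9), and for which the right side of (1) is always a survival function on $(0,\infty)$. Indeed, the sequence generated by that rule is exchangeable by the first part of the proof, and it satisfies (3) with the same $G_m$. By (6) it has the same law as the given sequence, which therefore obeys (1).

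Let $\tau=\sup\{t:\phi_1(t)>0\}$, and work first on $(0,\tau)$. There each $G_m$ is positive and right continuous, with $G_m(0+)=1$. It is also nonincreasing, by (3). Define

$$\Lambda_m(ds)=-\,dG_m(s)/G_m(s-).$$

This measure is finite on $(0,t]$ for $t<\tau$, and (7) gives (9).

To define the masses at observed values, consider the measures

$$\mu_{n,m}(ds)=\frac{P(X_1=\dots=X_n\in ds;\ X_{n+1},\dots,X_{n+m}>s)}{\phi_{n+m}(s-)},\qquad n\ge1,\ m\ge0.$$

Apply (3) at rational $t$ and use right continuity. Almost surely, the conditional survival function of $X_{N+1}$ agrees with $G_N$ on all of $(0,T_N)$. Consequently,

$$P(X_{m+1}\in ds,\,T_m>s)=\phi_m(s)\,G_m(s-)\,\Lambda_m(ds),\qquad P(X_{N+1}\ge T_N\mid X_1,\dots,X_N)=G_N(T_N-), \tag{10}$$

the latter for $N\ge1$. By exchangeability, the first identity says that

$$\mu_{1,m}(ds)=w_m(s)\,\Lambda_m(ds),\qquad\text{where }w_m(s)=\phi_m(s)/\phi_m(s-)>0. \tag{11}$$

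Use the second identity with $N=n+m$ on the event defining $\mu_{n,m}$, and split $\{X_{N+1}\ge s\}$ into $\{X_{N+1}=s\}$ and $\{X_{N+1}>s\}$. Since $\phi_{N+1}=G_N\phi_N$, exchangeability gives

$$\mu_{n,m}=\mu_{n+1,m}+\mu_{n,m+1}. \tag{12}$$

In particular $\mu_{n,m}\le\mu_{1,0}$, so $\mu_{n,m}$ has a Borel density $M_s(n,m)\in[0,1]$ with respect to $\mu_{1,0}$. After setting all the densities to zero on one null set, we may assume that they satisfy (12) at every $s$. Define

$$\lambda_s(n,m)=M_s(n+1,m)/M_s(n,m),\qquad n\ge1,$$

with $0/0=0$. Then, at every $s$,

$$M_s(n,m)\,\lambda_s(n,m)=M_s(n+1,m),\qquad M_s(n,m)\,\bar\lambda_s(n,m)=M_s(n,m+1).$$

For $n\ge1$, both sides of (2) therefore equal $M_s(n+1,m+1)/M_s(n,m)$; both are zero if $M_s(n,m)=0$. For $n=0$, use (11) and $w_{m+1}(s)/w_m(s)=G_m(s)/G_m(s-)=\bar\lambda_s(0,m)$ to obtain

$$w_m(s)\,\bar\lambda_s(1,m)\,\Lambda_m(ds)=\mu_{1,m+1}(ds)=w_m(s)\,\bar\lambda_s(0,m)\,\Lambda_{m+1}(ds).$$

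Division by $w_m(s)$ gives (2).

If $\tau<\infty$, complete the definition by giving every $\lambda(n,m)$ mass 1 at $\tau$ and no mass beyond $\tau$. Both sides of (2), and both sides of (9), then vanish on $[\tau,\infty)$.

Finally, for any data, the right side of (1) is nonincreasing and right continuous, with limit 1 at 0. It vanishes from $\tau$ onward if $\tau<\infty$. If $\tau=\infty$, then beyond the largest observation it is a constant multiple of $G_0(t)=P(X_1>t)$, which tends to 0. It is thus a survival function on $(0,\infty)$, as required. $\square$

**Remark 2.** The proof makes no continuity or support assumption on the prior. It allows fixed atoms, bounded support, and survival functions that drop to zero at a random time. Ties need no separate treatment, since the identity $c(s)A(ds)=(1-A\{s\})B(ds)$ holds at observed and unobserved points alike.

## References

de Finetti, B. (1937). La prévision: ses lois logiques, ses sources subjectives. *Ann. Inst. H. Poincaré* **7** 1–68.

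Dempsey, W. and McCullagh, P. (2014). Weak continuity of predictive distribution for Markov survival processes. arXiv:1411.5715.

Dey, J., Erickson, R. V. and Ramamoorthi, R. V. (2003). Some aspects of neutral to right priors. *Internat. Statist. Rev.* **71** 383–401.

Doksum, K. A. (1974). Tailfree and neutral random probabilities and their posterior distributions. *Ann. Probab.* **2** 183–201.

Ferguson, T. S. and Phadia, E. G. (1979). Bayesian nonparametric estimation based on censored data. *Ann. Statist.* **7** 163–186.

Fortini, S., Ladelli, L. and Regazzini, E. (2000). Exchangeability, predictive distributions and parametric models. *Sankhyā Ser. A* **62** 86–109.

Gill, R. D. and Johansen, S. (1990). A survey of product-integration with a view toward application in survival analysis. *Ann. Statist.* **18** 1501–1555.

Gnedin, A. and Pitman, J. (2005). Regenerative composition structures. *Ann. Probab.* **33** 445–479.

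Hjort, N. L. (1990). Nonparametric Bayes estimators based on beta processes in models for life history data. *Ann. Statist.* **18** 1259–1294.

James, L. F. (2006). Poisson calculus for spatial neutral to the right processes. *Ann. Statist.* **34** 416–440.

Mai, J.-F., Schenk, S. and Scherer, M. (2016). Exchangeable exogenous shock models. *Bernoulli* **22** 1278–1299.

Sloot, H. (2020). The deFinetti representation of generalised Marshall–Olkin sequences. *Depend. Model.* **8** 107–118.

Walker, S. and Muliere, P. (1997). Beta-Stacy processes and a generalization of the Pólya-urn scheme. *Ann. Statist.* **25** 1762–1780.

Walker, S. and Muliere, P. (1999). A characterization of a neutral to the right prior via an extension of Johnson's sufficientness postulate. *Ann. Statist.* **27** 589–599.

Zabell, S. L. (1982). W. E. Johnson's "sufficientness" postulate. *Ann. Statist.* **10** 1091–1099.
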